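# Overlap Depth and the Worst-case Cost of Multi-block Parameter Calibration

Claude

*Autonomous unpublished manuscript*

Multi-block calibration (M-BC) cycles through groups of computer model parameters and fits each group to its own subset of the data. Its existing guarantees rest on conditions along the trajectory, while general bounds for cyclic methods grow with the number of blocks. This study determines its worst-case cost in terms of the overlap depth $\omega$, the largest number of data blocks containing one observation. We assume that each group affects only the outputs in its own data block and that the normalized total loss is $L$-smooth and $\mu$-strongly convex. When the data blocks are seasons or form a hierarchy, M-BC with one full gradient step per block needs $O((\omega L/\mu)\log(1/\varepsilon))$ outer iterations. This holds for nonlinear models, any update order, and any number of blocks. A linear hierarchical model attains the bound whenever $\omega\ge5$, $3\le L\le\omega$, and $\mu\le1/600$. For arbitrary data blocks and linear models, the sharp factor in this range is $\omega^2/\mu$, and no fixed order avoids it. For arbitrary data blocks and nonlinear models, the cost can be unbounded at fixed $L$ and $\mu$, even when $\omega=2$.

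*Key words:* block coordinate descent, lower bounds, overlapping data, parameter calibration

## 1. Introduction

Some parameters of a computer model act on only part of the data. Jeong et al. (2023) proposed M-BC for this situation. The method gives each block of parameters a loss on its own data block, and visits the blocks cyclically with several gradient steps per visit. They proved convergence for nonconvex, strongly convex, and convex losses under conditions on the iterates, such as the requirement that the losses do not compete. They noted that these conditions are hard to verify and that the block order might matter.

If every parameter block affects only its own data, M-BC is a block descent method for the total squared error, and standard theory applies. That theory measures the cost by the number of blocks $B$. In calibration, however, $B$ can be large while each observation belongs to only a few blocks. One would like the cost to depend on the latter number, $\omega$.

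This study shows when such a guarantee is possible and how strong it can be. Our contributions, all for models in which each parameter block affects only its own data, are as follows.

- For seasonal and hierarchical data blocks with a smooth total loss, we prove convergence rates that involve neither $B$ nor conditions on the iterates.
- We construct a hierarchical model on which the convex and strongly convex rates are attained up to an absolute constant, simultaneously in the depth and the conditioning, over the range in Table 1.
- We show that the geometry of the data blocks is essential. Without it, the dependence on $\omega$ is quadratic for linear models, and nonlinear models admit no bound independent of $B$.
- Our lower bounds cover every admissible common step size and every number of inner iterations. They show that additional inner iterations can slow M-BC down by an unbounded factor.

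**Table 1** Worst-case number of outer iterations divided by $\log(1/\varepsilon)$, with one full gradient step per block and unrestricted $B$

| Data blocks | Model | Worst case | Range |
|---|---|---|---|
| seasonal or hierarchical | linear or nonlinear | $\Theta(\omega L/\mu)$ | $\omega\ge5$, $3\le L\le\omega$, $\mu\le1/600$ |
| arbitrary | linear | $\Theta(\omega^2/\mu)$ | same |
| arbitrary | nonlinear | unbounded | $\omega=2$, $L=3$, $\mu=1/2000$ |

Section 2 describes the overlap patterns that arise in applications, and Section 3 reviews related work. Section 4 formulates the problem. Sections 5 and 6 give the upper and lower bounds, and Section 7 concludes. All proofs are in the supplementary material after the references.

## 2. Applications

We consider two overlap patterns drawn from the applications in Jeong et al. (2023).

### 2.1. Motivating Application: Seasons

Their building energy model has year-round, cooling-season, and heating-season parameters. The heating season wraps around the end of the year, so each data block is an arc of the annual cycle. A finer model could add monthly or weekly parameters. This raises $B$ considerably and $\omega$ only slightly.

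### 2.2. Other Applications: Hierarchies

Their epidemic example attaches parameters to a country and its states, counties, and cities. Any two data blocks are nested or disjoint, and $\omega$ is the number of levels. The top block meets every other block, so a small depth does not mean that each block has few neighbors.

## 3. Literature Review

We quote iteration counts in the normalization of Section 4 and omit the factor $\log(1/\varepsilon)$.

### 3.1. Complexity of Cyclic Methods

Beck and Tetruashvili (2013) proved the bound $O(BL^2/\mu)$ for cyclic block gradient descent. Refinements appear in Sun and Hong (2015), Li et al. (2018), and Kamri et al. (2025). For quadratics, the bound $O(L^2\log^2(2B)/\mu)$ goes back to Oswald (1994), who also showed that a logarithmic dependence is necessary. Oswald and Zhou (2017) studied the effect of reordering.

Sun and Ye (2021) proved that the worst case for quadratics in terms of $B$ and $L/\mu$ is $\Theta(BL/\mu)$. In their example, $L$ and $\omega$ are both of order $B$, so it does not distinguish among $L^2/\mu$, $\omega L/\mu$, and $\omega^2/\mu$. Our examples separate these quantities.

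Exact variational formulas for the contraction factor are known for quadratic and composite quadratic problems (Xu and Zikatanov 2002, Park 2026). They leave the worst case over an overlap class to be evaluated. For scalar blocks and a fresh random order in every cycle, Li and Sun (2026) obtained $\Theta(1/\mu)$. Our lower bounds concern fixed orders.

### 3.2. Other Related Studies

The depth $\omega$ is the degree of partial separability used for randomized methods by Richtárik and Takáč (2016). Finite-overlap arguments are classical in domain decomposition (Bramble et al. 1991), and our upper bound for linear models with arbitrary overlap is one of them.

For a constant Hessian, a $\sqrt\omega$ estimate of the kind in Lemma 2 below follows from the bounds on Schur multipliers in Davidson and Donsig (2007). That argument does not apply when the Hessian changes during a cycle. The nonlinear case is the main content of our upper bound.

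The lower bounds borrow two devices. Listing Haar functions by position is a classical way to obtain divergent rearrangements, associated with Ul'yanov and Olevskii (see Kashin and Saakyan 1989). Roots of unity describe the slow modes in Sun and Ye (2021). To the best of our knowledge, the classification in Table 1 is new.

## 4. Problem Formulation

### 4.1. Multi-block Parameter Calibration

Let $\eta(\mathbf x_j,\theta)$ be the model output for the observation $y_j$, $j=1,\dots,n$, where $\theta=(\theta_1,\dots,\theta_B)\in\mathbb R^p$. Block $b$ has a nonempty data block $\mathcal I_b$ of size $n_b$. The block losses and the total loss are

$$F_b(\theta)=\frac1{n_b}\sum_{j\in\mathcal I_b}\big(y_j-\eta(\mathbf x_j,\theta)\big)^2,\qquad \Phi(\theta)=\frac12\sum_{j=1}^n\big(y_j-\eta(\mathbf x_j,\theta)\big)^2. \tag{1}$$

Let $L_b>0$ be a Lipschitz constant of the partial gradient $\nabla_bF_b$ with respect to $\theta_b$. An outer iteration of M-BC visits every block once. At block $b$ it takes $M$ gradient steps on $F_b$ with step size $\alpha/L_b$, where $0<\alpha\le1$. We write $\theta^k$ for the $k$th outer iterate and $\Phi^*=\inf\Phi$.

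**ASSUMPTION 1.** *The output $\eta(\mathbf x_j,\theta)$ does not depend on $\theta_b$ when $j\notin\mathcal I_b$.*

All three numerical examples of Jeong et al. (2023) have this property. It gives $\nabla_b\Phi=(n_b/2)\nabla_bF_b$. After we rescale $\theta_b$ by $\sqrt{n_bL_b/2}$, each inner step becomes $\theta_b\leftarrow\theta_b-\alpha\nabla_b\Phi(\theta)$. We use these coordinates throughout.

**ASSUMPTION 2.** *The gradient $\nabla\Phi$ is $L$-Lipschitz for some $L\ge1$, and each $\nabla_b\Phi$ is $1$-Lipschitz in $\theta_b$.*

### 4.2. Overlap Structure

The *depth* of the data blocks is $\max_j\#\{b:j\in\mathcal I_b\}$, and the integer $\omega$ denotes an upper bound on it. The blocks are *seasonal* if the observations can be placed on a circle so that every $\mathcal I_b$ is an arc, possibly the whole circle. They are *hierarchical* if any two are nested or disjoint. A depth-first listing shows that hierarchical blocks are seasonal. A model is *linear* if $\eta$ is affine in $\theta$.

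## 5. Convergence Properties under Bounded Overlap

### 5.1. Progress in One Outer Iteration

The settings of the algorithm enter through

$$\tau=1-(1-\alpha)^M,\qquad \beta=\min\{M\alpha,\ 4/\mu_0\}. \tag{2}$$

Here $\mu_0\in[0,1]$ is a strong convexity constant of $\Phi$ in each single block, and $4/0=\infty$. If $M\alpha\le4$ or $\mu_0=1$, then $\tau\le\beta\le5\tau$. One full step per block means $M=\alpha=1$, so that $\tau=\beta=1$.

Number the blocks in the order of their updates. For a vector $\Delta$, let $\Delta_{<b}$ be obtained by setting blocks $b,\dots,B$ to zero. We call $R$ a *drift constant* for this order if

$$\sum_{b=1}^B\|\nabla_b\Phi(\theta+\Delta_{<b})-\nabla_b\Phi(\theta)\|^2\le R^2\|\Delta\|^2\quad\text{for all }\theta,\Delta. \tag{3}$$

We begin with a descent lemma of the type used by Beck and Tetruashvili (2013).

**LEMMA 1 (Descent lemma).** *Suppose Assumptions 1 and 2 hold, and let $R$ be a drift constant. Then*

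$$\Phi(\theta^{k+1})\le\Phi(\theta^k)-\frac{\|\nabla\Phi(\theta^k)\|^2}{2\Lambda},\qquad \Lambda=2\Big(\frac1\tau+\beta R^2\Big). \tag{4}$$

The next lemma is our main estimate.

**LEMMA 2 (Drift lemma).** *Suppose Assumptions 1 and 2 hold and the depth is at most $\omega$. For every block order, the following are drift constants:*

*(a) $R=90L\sqrt\omega$, if the data blocks are seasonal;*

*(b) $R=90\sqrt{\omega L}$, if the data blocks are seasonal and $\Phi$ is convex;*

*(c) $R=\omega$, if the model is linear.*

The difficulty in (a) and (b) is that (3) evaluates each partial gradient at a different point. Applying the Lipschitz condition separately at these points loses a factor of $B$. Our proof moves the evaluation points so that many blocks share each application of the Lipschitz condition.

### 5.2. Convergence Analysis

In Theorems 1–3, the order may change between outer iterations. The constant $\Lambda$ is given by (4), with any $R$ that is valid for all the orders used.

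**THEOREM 1 (General nonconvex case).** *Suppose Assumptions 1 and 2 hold. Then*

$$\sum_{k\ge0}\|\nabla\Phi(\theta^k)\|^2\le2\Lambda\big(\Phi(\theta^0)-\Phi^*\big).$$

*For seasonal data blocks, one can take $\Lambda=O(1/\tau+\beta\omega L^2)$.*

In particular, $\nabla_bF_b(\theta^k)\to0$ for every $b$, whether or not the losses compete. We next give the rates under convexity.

**THEOREM 2 (Strongly convex case).** *Suppose Assumptions 1 and 2 hold and $\Phi$ is $\mu$-strongly convex. Then*

$$\Phi(\theta^k)-\Phi^*\le(1-\mu/\Lambda)^k\big(\Phi(\theta^0)-\Phi^*\big).$$

*One can take $\Lambda=O(1/\tau+\beta\omega L)$ for seasonal data blocks, and $\Lambda=O(1/\tau+\beta\omega^2)$ for linear models with arbitrary data blocks.*

**THEOREM 3 (Convex case).** *Suppose Assumptions 1 and 2 hold, $\Phi$ is convex, and the set $\{\Phi\le\Phi(\theta^0)\}$ lies within distance $D_0$ of a minimizer. Then, with $\Lambda$ as in Theorem 2,*

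$$\Phi(\theta^k)-\Phi^*\le2\Lambda D_0^2/k\qquad(k\ge1).$$

Under our assumptions, these theorems need none of the trajectory conditions (16), (20), and (25) of Jeong et al. (2023). Their constants do not depend on the number or sizes of the blocks.

## 6. Worst-case Study

### 6.1. Problem Settings

Examples I and II are design matrices with one unit column per block. Complex entries are shorthand: a complex parameter is a block of two real parameters, and a complex observation is a pair of real observations.

(a) **Example I** (hierarchical blocks). Take $2^d$ consecutive observations. Each observation has a *level* parameter, whose column is its indicator. Each dyadic interval $I$ with $|I|\ge2$ has a *contrast* parameter, whose column is $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on the right half, and zero elsewhere. The data blocks are the supports. Order the blocks by their midpoints, and then replace each block by $s$ consecutive copies. The depth is $s(d+1)$.

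(b) **Example II** (arbitrary blocks). Let $\phi=e^{2\pi\mathrm i/r}$. The blocks are the words of length $r$ over $\{0,\dots,r-1\}$, in lexicographic order. For every position $i$, prefix $\mathbf p$ of length $i-1$, and list of suffixes $\mathbf s_0,\dots,\mathbf s_{r-1}$ of length $r-i$, include one observation. Its only nonzero entries are

$$r^{-(1+(r-i)(r-1))/2}\,\phi^l\quad\text{in column }(\mathbf p,l,\mathbf s_l),\qquad l=0,\dots,r-1.$$

The data blocks are again the supports, so the depth is $r$.

(c) **Example III** (nonlinear model). Let $A$ be a real symmetric matrix with unit diagonal, and let $\vartheta_1,\dots,\vartheta_p$ be the scalar entries of $\theta$. All responses are zero, and the outputs are

$$\vartheta_i/\sqrt2\quad(1\le i\le p),\qquad \sqrt{C+A_{ij}\vartheta_i\vartheta_j\,\chi(\vartheta_i^2+\vartheta_j^2)}\quad(i<j).$$

Here $\chi$ is a smooth cutoff that equals one on $[0,1]$, and $C$ is large enough to keep every radicand positive. Each output involves at most two blocks.

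### 6.2. Lower Bounds

A large drift constant alone does not imply slow convergence over many iterations, because the iteration matrix is not normal. We overcome this by adding one global block, chosen so that the iteration has an exact slow eigenvector.

For a Hermitian matrix $G$ with strictly lower triangular part $N$, write $\Sigma(G)=N-N^*$.

**LEMMA 3 (Global block lemma).** *Let $X$ be a complex design matrix with unit columns, each supported in its data block, and let $G=X^*X$. Suppose a unit vector $v$ satisfies*

$$Gv=0,\qquad |v^*\Sigma(G)v|=\sigma,\qquad \|\Sigma(G)v\|\le4\sigma. \tag{5}$$

*Fix $\alpha$, $M$, and $0<\mu\le1/600$. There is a linear model with one additional block, updated first, that has the following properties.*

*(i) Assumption 1 holds, the depth increases by at most one, and hierarchical data blocks remain hierarchical.*

*(ii) The Hessian of $\Phi$ has identity diagonal blocks and eigenvalues in $[\mu,(3+\|G\|)/2]$.*

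*(iii) From some nonoptimal starting point,*

$$\Phi(\theta^k)-\Phi^*=\rho^k\big(\Phi(\theta^0)-\Phi^*\big)\quad\text{for all }k\ge0, \tag{6}$$

*where $1-\rho\le512\mu/(9/\tau+\tau\sigma^2)$.*

Applying Lemma 3 to Example I gives our main lower bound. We write $C_0=5\times10^4$ and make no attempt to optimize constants.

**THEOREM 4 (Hierarchical blocks).** *Let $\omega\ge5$, $3\le L\le\omega$, and $0<\mu\le1/600$, and fix $\alpha$ and $M$. There is a linear model with hierarchical data blocks of depth at most $\omega$ and two parameters per block such that Assumptions 1 and 2 hold, $\Phi$ is $\mu$-strongly convex, and $\mu_0=1$. For some fixed order and nonoptimal starting point, (6) holds with*

$$1-\rho\le\frac{C_0\,\mu}{1/\tau+\tau\omega L}.$$

Since $\mu_0=1$ gives $\beta\le5\tau$, this matches Theorem 2 up to an absolute constant in $\omega$, $L$, $\mu$, $\alpha$, and $M$ simultaneously. The same models give lower bounds for the sublinear rates.

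**COROLLARY 1.** *Let $\omega,L,\alpha,M$ be as in Theorem 4, and let $k\ge\Gamma:=1/\tau+\tau\omega L$. For some model and starting point from Theorem 4, with the smallest valid $D_0$,*

$$\Phi(\theta^k)-\Phi^*\ge\frac{\Gamma D_0^2}{8C_0k},\qquad \min_{l\le k}\|\nabla\Phi(\theta^l)\|^2\ge\frac{\Gamma\,(\Phi(\theta^0)-\Phi^*)}{2C_0k}.$$

Thus Theorem 3 is sharp for seasonal blocks in this range, and so is Theorem 1 when $L$ is bounded.

Without the seasonal structure, the linear dependence on $\omega$ fails, even at a bounded condition number and with the best fixed order.

**THEOREM 5 (Arbitrary blocks, linear models).** *Let $\omega\ge5$ and $0<\mu\le1/600$, and fix $\alpha$ and $M$. There is a linear model of depth at most $\omega$ such that Assumptions 1 and 2 hold with $L=3$, $\Phi$ is $\mu$-strongly convex, and $\mu_0=1$. For every fixed order, there is a nonoptimal starting point from which (6) holds with*

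$$1-\rho\le\frac{C_0\,\mu}{1/\tau+\tau\omega^2}.$$

This matches the second bound in Theorem 2. Two parameters per block suffice to make one prescribed order slow, while our construction for all orders uses larger blocks.

For nonlinear models, the depth alone gives no guarantee.

**THEOREM 6 (Arbitrary blocks, nonlinear models).** *Fix $\alpha$, $M$, and $\varepsilon>0$. There is a smooth model of depth at most two such that Assumptions 1 and 2 hold with $L=3$ and $\Phi$ is $(1/2000)$-strongly convex. For every fixed order, there is a nonoptimal starting point from which (6) holds with $\rho\ge1-\varepsilon$.*

### 6.3. Block Order and Inner Iterations

Take the model of Theorem 4 with $L=3$ and $M\alpha\ge1$, so that $\tau\ge1/2$. Apart from the factor $\log(1/\varepsilon)$, it requires $\Omega(\omega/\mu)$ outer iterations. Two changes make M-BC faster on this same model.

- Update the global block, then all contrasts, and then all levels. Here $s=1$, and the columns within each of these groups are orthogonal. The strictly lower triangular part of the Hessian is therefore a sum of two rectangular submatrices. Hence $R=2L$ is a drift constant, and Theorem 2 gives $O(1/\mu)$.
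- Keep the order, but take $M=1$ and $\alpha=\omega^{-1/2}$. Theorem 2 gives $O(\sqrt\omega/\mu)$.

Thus the block order can change the cost by a factor of order $\omega$. Also, at the step size $\alpha=\omega^{-1/2}$, many inner iterations can be slower than a single one by a factor of order $\sqrt\omega$. The benefit of a larger $M$ in the conditional rate of Jeong et al. (2023) does not extend to the worst case.

## 7. Conclusion

This study determined how far the convergence guarantees of M-BC can be improved when each parameter block affects only its own data. For seasons and hierarchies, the overlap depth replaces the number of blocks, and the linear dependence on it is sharp. For arbitrary overlap, the dependence is quadratic for linear models, and there is no such bound for nonlinear ones.

The lower bounds concern M-BC with a fixed order and common values of $\alpha$ and $M$. At bounded $L$ they use very many blocks, as the logarithmic bound of Oswald (1994) requires for linear models. The sharp dependence on $L$ for nonconvex losses remains open. Models that violate Assumption 1, for instance through thermal inertia across seasons, are not covered.

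## Supplementary Material

### S1. Proof of Lemma 1

Fix a block $b$. Let $\gamma_0,\dots,\gamma_{M-1}$ be the gradients in its inner loop, $\Delta_b$ its total displacement, and $D_b$ the decrease of $\Phi$ during the loop. By Assumption 2, step $i$ decreases $\Phi$ by at least $\alpha(1-\alpha/2)\|\gamma_i\|^2$, and $\|\gamma_{i+1}\|\ge(1-\alpha)\|\gamma_i\|$. Hence

$$D_b\ge\frac{1-(1-\alpha)^{2M}}2\|\gamma_0\|^2\ge\frac\tau2\|\gamma_0\|^2,\qquad \|\Delta_b\|^2\le M\alpha^2\sum_i\|\gamma_i\|^2\le2M\alpha D_b.$$

If $\mu_0>0$, we also use the standard path-length argument. Let $e_i$ be the optimality gap of the block subproblem before step $i$. Then $\|\gamma_i\|^2\ge2\mu_0e_i$, so for $\gamma_i\ne0$,

$$\alpha\|\gamma_i\|\le\frac{2(e_i-e_{i+1})}{\|\gamma_i\|}\le\sqrt{8/\mu_0}\,\big(\sqrt{e_i}-\sqrt{e_{i+1}}\big).$$

Summing gives $\|\Delta_b\|^2\le8D_b/\mu_0$. Thus $\|\Delta_b\|^2\le2\beta D_b$ in all cases.

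For block $b$ we have $\gamma_0=\nabla_b\Phi(\theta^k+\Delta_{<b})$. With $D=\sum_bD_b$, inequality (3) gives

$$\|\nabla\Phi(\theta^k)\|\le\sqrt{2D/\tau}+R\sqrt{2\beta D}\le\sqrt{2\Lambda D}.\qquad∎$$

### S2. Proof of Lemma 2

For (c), let $X$ be the design matrix. Its column block $X_{\cdot b}$ has norm at most one and vanishes outside $\mathcal I_b$. The $b$th term of (3) is therefore at most

$$\sum_{j\in\mathcal I_b}\Big(\sum_{c<b}X_{jc}\Delta_c\Big)^2\le\omega\sum_{j\in\mathcal I_b}\sum_c(X_{jc}\Delta_c)^2.$$

Summing over $b$ gives at most $\omega^2\|\Delta\|^2$. We prove (a) and (b) in three steps.

**Step 1: Layers.** We identify each block with its arc. A family of arcs is *disjoint* if no two members meet. It is *$\ell$-layered* if it is partitioned into $\ell$ ordered, possibly empty layers such that each layer has depth at most two, and no arc is properly contained in an arc of the same or a later layer.

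A seasonal family of depth at most $\omega$ is $\omega$-layered. To see this, choose as the next layer a minimal collection of inclusion-maximal remaining arcs that covers the union of all remaining arcs. Among three arcs through a point, one lies in the union of the other two, so this layer has depth at most two. Removing it lowers the remaining depth by at least one.

An arc that meets $c$ without being properly contained in $c$ contains an endpoint of $c$. This has two consequences in a layered family.

- **(L1)** An arc meets at most four arcs in each layer that is not later than its own.
- **(L2)** An arc meets at most two other arcs of its own layer. By greedy coloring, each layer is a union of three disjoint families.

**Step 2: An inductive estimate.** Fix $m\ge1$. A *system* consists of the following data.

- Two disjoint finite sets $V$ and $K$ of positive integers, which represent update times. Each member of $V$ has an arc. Members of $K$ are called *clocks*.
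- Nonnegative weights $w$ on $V\cup K$, extended additively to subsets.
- Vectors $g_b(S)$ for $b\in V$ and every *state* $S$. A state is a subset of $V\cup K$ whose intersection with $K$ is an initial segment of $K$.

Write $g_E=(g_b)_{b\in E}$. For all states $S,S'$, with symmetric difference $Y=S\triangle S'$, we require:

- **(G0)** $g_b(S)=g_b(S')$ if $Y\subseteq V$ and no member of $Y$ meets $b$.
- **(G1)** $\|g_V(S)-g_V(S')\|^2\le m^2w(Y)$ if $Y\subseteq V$.
- **(G2)** $\|g_b(S)-g_b(S')\|^2\le m\,w(Y)$ if $Y\subseteq V$.
- **(G3)** $\|g_V(S)-g_V(S')\|^2\le m\,w(a)$ if $Y=\{a\}\subseteq V$.
- **(G4)** $\|g_E(S)-g_E(S')\|^2\le w(a)$ if $Y=\{a\}\subseteq V\cup K$ and $E\subseteq V$ is disjoint.

Let $P_t=\{c\in V\cup K:c<t\}$.

**PROPOSITION S1.** *Let $\ell$ be a power of two and let $h>0$ be real. If $V$ is $\ell$-layered and $|K|\le h$, then*

$$\sum_{b\in V}\|g_b(P_b)-g_b(\emptyset)\|^2\le45^2\,\Psi,\qquad \Psi=\ell h\,w(V\cup K)+\frac{\ell m^2}{h}\,w(V).$$

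*Proof.* Since $h+m^2/h\ge2m$,

$$2\ell m\,w(V)+\ell h\,w(K)\le\Psi. \tag{S.1}$$

We also use a telescoping bound. Suppose $E,W\subseteq V$ and each $b\in E$ meets at most $d$ members of $W$. For $a\in W\cup K$, put

$$\delta^a=g_E\big(P_{a+1}\cap(W\cup K)\big)-g_E\big(P_a\cap(W\cup K)\big).$$

By (G0), component $b$ of $\delta^a$ is nonzero for at most $d$ indices $a\in W$. For any times $t_b$, the Cauchy–Schwarz inequality gives

$$\sum_{b\in E}\big\|g_b\big(P_{t_b}\cap(W\cup K)\big)-g_b(\emptyset)\big\|^2\le2d\sum_{a\in W}\|\delta^a\|^2+2h\sum_{a\in K}\|\delta^a\|^2. \tag{S.2}$$

We argue by induction on $\ell$, for all systems and all $h$.

*Base case: $\ell=1$ or $\ell\le h$.* Let $W_j$ be the union of the layers before layer $j$. For $b$ in layer $j$, first replace $P_b$ by $P_b\cap(W_j\cup K)$. By (G0), (G2), and (L1), the squared changes in $g_b$ sum over all $b$ to at most $4\ell m\,w(V)\le2\Psi$.

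Next apply (S.2) with $E$ equal to layer $j$, $W=W_j$, and $d=4(\ell-1)\le4h$. By (L2) and (G4), $\|\delta^a\|^2\le3w(a)$. Summing over the layers gives at most $24\ell h\,w(V\cup K)\le24\Psi$. The claim follows because $\sqrt2+\sqrt{24}<45$.

*Inductive step: $\ell\ge2$ and $h<\ell$.* Let $T$ consist of the first $\ell/2$ layers. Choose a minimal set $Z$ of points such that every arc of $T$ contains one of them. Let $H\supseteq T$ be the set of arcs in $V$ that contain a point of $Z$, and put $U=V\setminus H$.

The points of $Z$ cut the circle into gaps, with a single gap if $Z$ is empty. For a gap $J$, let $U_J$ be the set of members of $U$ inside $J$, and put

$$K_J=K\cup\{a\in H:a\text{ meets }J\}.$$

We need three counts.

1. Each $c\in V\setminus T$ meets at most $2\ell$ members of $T$, by (L1).
2. Each gap meets at most $4\ell$ members of $H$. Each such member contains a point of $Z$ bounding the gap, and $V$ has depth at most $2\ell$. In particular, $|K_J|\le5\ell$.
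3. Each $c\in V\setminus T$ meets at most $8\ell$ members of $H$. By minimality, each point of $Z$ lies in an arc of $T$ containing no other point of $Z$. If $c$ contained three points of $Z$, it would properly contain that arc for the middle point, contrary to the layering. So $c$ contains at most two points of $Z$. A member of $H$ that meets $c$ contains one of these, or the nearest point of $Z$ on either side of $c$.

Put $h'=h/\sqrt2$. For each gap $J$, list $K_J$ in increasing order and mark every $(\lfloor h'\rfloor+1)$th member. There are at most $5\ell/h'\le8\ell/h$ marks. They split the remaining times into *epochs*, each containing at most $h'$ members of $K_J$. For $b\in U_J$, let $t_b$ be one plus the last mark before $b$, with $t_b=1$ if there is none.

We connect $P_b$ to $\emptyset$ as follows:

$$\begin{aligned}
b\in T:&\quad P_b\xrightarrow{\text{reset}}P_b\cap(T\cup K)\xrightarrow{\text{recursion}}\emptyset,\\
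b\in H\setminus T:&\quad P_b\xrightarrow{\text{reset}}P_b\cap(T\cup K)\xrightarrow{\text{telescope}}\emptyset,\\
b\in U:&\quad P_b\xrightarrow{\text{recursion}}P_{t_b}\xrightarrow{\text{reset}}P_{t_b}\cap(H\cup K)\xrightarrow{\text{telescope}}\emptyset.
\end{aligned}$$

For each type of arrow, we bound the sum over $b$ of the squared changes in $g_b$.

*Resets.* By (G0), (G2), and count 3, the blocks in $H$ contribute at most $8\ell m\,w(V)\le4\Psi$. All blocks of $U_J$ in one epoch share the same $t_b$. By (G0) and (G1), they contribute at most $m^2w(U_J)$ together, and the first epoch contributes zero. Hence $U$ contributes at most $(8\ell/h)m^2w(V)\le8\Psi$. The total is at most $12\Psi$.

*Telescopes.* Apply (S.2) with $(E,W,d)=(H\setminus T,\,T,\,2\ell)$ and with $(E,W,d)=(U,\,H,\,4\ell)$. For $a\in W$, (G3) gives $\|\delta^a\|^2\le m\,w(a)$. For $a\in K$, (L2) and (G4) give $\|\delta^a\|^2\le3\ell\,w(a)$. By (S.1), the total is at most

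$$12\ell m\,w(V)+12\ell h\,w(K)\le12\Psi.$$

*Recursion on $U$.* For a gap $J$ and an epoch starting at time $t$, let $V'$ and $K'$ be the members of $U_J$ and $K_J$ in that epoch. Define $g'_b(S)=g_b(P_t\cup S)$ for $b\in V'$. Since $K\subseteq K_J$, the set $P_t\cup S$ is a state whenever $S$ is a state for $(V',K')$. By (G0),

$$g'_b\big(P_b\cap(V'\cup K')\big)-g'_b(\emptyset)=g_b(P_b)-g_b(P_{t_b}).$$

Keep the weights on $V'$, and give each $a\in K'$ the smallest weight $w_J(a)$ for which (G4) holds for $g'$. This defines a system with $\ell/2$ layers and at most $h'$ clocks. Set $w_J(a)=0$ if $a$ is not an unmarked member of $K_J$. We claim that

$$\sum_Jw_J(a)\le w(a)\qquad(a\in H\cup K). \tag{S.3}$$

Each positive $w_J(a)$ is attained by a disjoint family $E_J\subseteq U_J$ and a pair of original states $S_J$ and $S_J\cup\{a\}$, where $S_J\cap K_J=P_a\cap K_J$. Put

$$E=\bigcup_JE_J,\qquad S=\big(P_a\cap(H\cup K)\big)\cup\bigcup_J(S_J\cap U_J).$$

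The family $E$ is disjoint. By (G0), $\|g_E(S\cup\{a\})-g_E(S)\|^2=\sum_Jw_J(a)$. Thus (G4) proves (S.3).

The induction hypothesis now bounds the recursion terms for $U$ by $45^2\Psi_U$, where

$$\Psi_U=\frac{\ell h'}2\,w(V\cup K)+\frac{\ell m^2}{2h'}\,w(U).$$

*Recursion on $T$.* Restrict the system to $T\cup K$. It has $\ell/2$ layers but may have more than $h'$ clocks. If $|K|>h'$, mark the $(\lfloor h'\rfloor+1)$th clock $a$. Since $h<2h'$, each of the two resulting epochs contains at most $h'$ clocks. As above, the two epochs define systems, now with unchanged weights. If $|K|\le h'$, use a single epoch. The induction hypothesis bounds their combined contribution by $45^2\Psi_T$, where

$$\Psi_T=\frac{\ell h'}2\,w(T\cup K)+\frac{\ell m^2}{2h'}\,w(T).$$

For $b\in T$ in the second epoch, it remains to connect

$$P_{a+1}\cap(T\cup K)\xrightarrow{\text{extra reset}}P_{a+1}\cap K\xrightarrow{\text{telescope}}\emptyset.$$

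By (G1), the extra resets contribute at most $m^2w(T)\le(\ell m^2/h)\,w(T)$. By (S.2) with $W=\emptyset$, the new telescopes contribute at most $2h\cdot(3\ell/2)\,w(K)=3\ell h\,w(K)$.

*Combining the terms.* The earlier telescopes for $H\setminus T$ and $U$ involve only the last $\ell/2$ layers. Their clock increments therefore satisfy the sharper bound $\|\delta^a\|^2\le(3\ell/2)w(a)$. All three groups of telescopes together contribute at most

$$12\ell m\,w(V)+9\ell h\,w(K)\le9\Psi.$$

For the resets, add the ordinary and extra changes of each $b\in T$, and use $\|x+y\|^2\le\frac87\|x\|^2+8\|y\|^2$. The resets for $U$ contribute at most $(8\ell m^2/h)\,w(U)$. Hence all resets together contribute at most

$$\tfrac87\cdot4\Psi+\frac{8\ell m^2}h\big(w(T)+w(U)\big)\le13\Psi.$$

Finally, $\Psi_T+\Psi_U\le\Psi/\sqrt2$. By the triangle inequality, the square root of the required sum is at most

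$$\big(45\cdot2^{-1/4}+3+\sqrt{13}\big)\sqrt\Psi\le45\sqrt\Psi.$$

This proves the proposition. ∎

**Step 3: Application.** Let $V=\{1,\dots,B\}$, $K=\emptyset$, $w(b)=\|\Delta_b\|^2$, and $g_b(S)=\nabla_b\Phi(\theta+\Delta_S)$, where $\Delta_S$ keeps only the blocks in $S$. Assumption 1 gives (G0). In case (a), $g/L$ satisfies (G1)–(G4) with $m=1$.

In case (b), we use the standard cocoercivity argument. Put $\lambda_E=1$ for a disjoint family $E$, and $\lambda_E=L$ otherwise. By Assumptions 1 and 2, $\nabla_E\Phi$ is $\lambda_E$-Lipschitz in $\theta_E$. For fixed $y$, the function

$$\mathcal D(x)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$$

is nonnegative. A gradient step on $\mathcal D$ in the blocks $E$ shows that $\|\nabla_E\Phi(x)-\nabla_E\Phi(y)\|^2\le2\lambda_E\mathcal D(x)$. If $x-y$ is supported on the blocks $Y$, then $\mathcal D(x)\le\lambda_Y\|x-y\|^2/2$. These two inequalities give (G1)–(G4) with $m=L$.

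Choose a power of two $\ell\in[\omega,2\omega)$ and take $h=m$. Then $\Psi\le4\omega m\|\Delta\|^2$, and Proposition S1 gives (a) and (b). ∎

### S3. Proofs of Theorems 1–3

Let $e_k=\Phi(\theta^k)-\Phi^*$. Summing (4) proves Theorem 1. Substituting $\|\nabla\Phi(\theta^k)\|^2\ge2\mu e_k$ into (4) proves Theorem 2. In the convex case, $e_k\le D_0\|\nabla\Phi(\theta^k)\|$. Then (4) gives $1/e_{k+1}\ge1/e_k+1/(2\Lambda D_0^2)$ as long as $e_{k+1}>0$, which proves Theorem 3. The stated values of $\Lambda$ come from Lemma 2. ∎

### S4. Proof of Lemma 3

Put $\Sigma=\Sigma(G)$ and $A=(I+G)/2$. Let $Q$ be $\tau^{-1}I$ plus the strictly lower triangular part of $A$, and put $u=\tau^{-1}-1\ge0$. The strictly lower triangular part of $G$ is $(G-I+\Sigma)/2$. Hence (5) gives

$$Av=\tfrac12v,\qquad Qv=\big(u+\tfrac34\big)v+\tfrac14\Sigma v,\qquad q:=v^*Qv=u+\tfrac34\pm\tfrac{\mathrm i\sigma}4.$$

Since $v^*\Sigma v$ is imaginary, $\|Qv\|^2\le16|q|^2$. Also, $\operatorname{Re}q\ge3/(4\tau)$ and $u\le|q|^2$.

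*Choosing the eigenvalue.* Let $\epsilon=8\mu\le1/75$. For $t\in[0,1]$, define

$$\nu=\frac{\epsilon}{q+tu},\qquad\lambda=1-\nu,\qquad\gamma=1-|\lambda|^2=2\operatorname{Re}\nu-|\nu|^2.$$

Then $|\nu|\le\epsilon/|q|<1$ and $\gamma\le8\epsilon\tau/3$. The continuous function $t(1-\gamma/\tau)$ vanishes at $t=0$ and exceeds $1/2$ at $t=1$. We can therefore fix $t\in(0,1)$ with

$$t(1-\gamma/\tau)=\tfrac12-\epsilon. \tag{S.4}$$

Put $e=Av-\nu Qv$. From $\nu q=\epsilon-\nu tu$ and (S.4),

$$v^*e=t(1-\gamma/\tau+\nu u)=t\lambda(1-\bar\nu/\tau). \tag{S.5}$$

*Adding the global block.* Define

$$z=-\frac{e}{\lambda\sqrt t},\qquad \hat A=\begin{pmatrix}1&z^*\\z&A\end{pmatrix},\qquad \hat Q=\begin{pmatrix}\tau^{-1}&0\\z&Q\end{pmatrix},\qquad \hat v=\begin{pmatrix}\sqrt t\\v\end{pmatrix}.$$

Then

$$\hat A\hat v=\nu\hat Q\hat v. \tag{S.6}$$

The first row of this identity is $z^*v=-\sqrt t(1-\nu/\tau)$, which follows from (S.5). The other rows say that $\lambda\sqrt t\,z=-e$.

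*Conditioning.* Expanding $e^*A^{-1}e$ and using (S.4), we obtain

$$e^*A^{-1}e=\tfrac12-2\epsilon+tu(\gamma+|\nu|^2)+|\nu|^2\|A^{-1/2}Qv\|^2,$$

$$t|\lambda|^2=\tfrac12-\epsilon+tu\gamma\le1.$$

Because $A\succeq I/2$, subtraction gives

$$t|\lambda|^2-e^*A^{-1}e=\epsilon-|\nu|^2\big(tu+\|A^{-1/2}Qv\|^2\big)\ge\epsilon-33\epsilon^2\ge\epsilon/2.$$

Thus $z^*A^{-1}z\le1-\epsilon/2$, and

$$\hat A\succeq\big(1-\sqrt{1-\epsilon/2}\big)\operatorname{diag}(1,A)\succeq\frac\epsilon8I=\mu I.$$

Since $\hat A$ is positive semidefinite, $\|\hat A\|\le1+\|A\|=(3+\|G\|)/2$.

*Realizing the model.* Stack $X/\sqrt2$ on top of $I/\sqrt2$ to get a matrix $\tilde X$ with Gram matrix $A$. Assign the new observation of block $b$ to exactly those data blocks that contain one chosen old observation of $\mathcal I_b$. This preserves the depth and any hierarchical structure.

Add one more observation, on which the old columns vanish. Add a global block whose data block contains every observation and whose column is

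$$\big(\tilde XA^{-1}z,\ \sqrt{1-z^*A^{-1}z}\big).$$

With zero responses, $\Phi(\theta)=\theta^*\hat A\theta/2$. This proves (i) and (ii).

*The rate.* Each diagonal block of the Hessian is the identity, so an inner loop moves $\theta_b$ by $-\tau\nabla_b\Phi$. An outer iteration is therefore $\theta\mapsto\theta-\hat Q^{-1}\hat A\theta$. By (S.6), the starting point $\hat v$ gives $\theta^k=\lambda^k\hat v$. Hence (6) holds with $\rho=|\lambda|^2$, and

$$1-\rho\le2\operatorname{Re}\nu\le\frac{2\epsilon\cdot(2/\tau)}{|q|^2}\le\frac{512\mu}{9/\tau+\tau\sigma^2}.\qquad∎$$

### S5. Proofs of Theorem 4 and Corollary 1

We verify (5) for Example I, first with $s=1$. Let $\mathsf H$ be the matrix whose rows are the contrast columns, and let $|\mathsf H|$ be its entrywise absolute value. The rows of $\mathsf H$ form an orthonormal basis of the vectors with mean zero.

In the midpoint order, a contrast comes after the levels where it is positive and before those where it is negative. Displaying contrasts first, while computing $\Sigma$ in the midpoint order, we get

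$$G_0=\begin{pmatrix}I&\mathsf H\\\mathsf H^T&I\end{pmatrix},\qquad \Sigma_0=\begin{pmatrix}0&|\mathsf H|\\-|\mathsf H|^T&0\end{pmatrix}.$$

Let $E_j$ average over the dyadic intervals of generation $j$, where generation zero is the whole set. Let $r_j$ equal $+1$ on the left halves and $-1$ on the right halves of the intervals of generation $j-1$. Products of $r_1,\dots,r_d$ over distinct index sets are orthogonal. With pointwise multiplication by $r_j$,

$$|\mathsf H|^T|\mathsf H|=\sum_{j=1}^dE_{j-1},\qquad \Pi:=\mathsf H^T|\mathsf H|=\sum_{j=1}^dr_jE_{j-1}.$$

In particular, $\|\Sigma_0\|\le\sqrt d$. Also $\|G_0\|\le2$. Define

$$\xi=\frac{r_2+\dots+r_d}{\sqrt{d-1}},\qquad f=2^{-(d+1)/2}(r_1+\mathrm i\,r_1\xi),\qquad v_0=\frac{(-\mathsf Hf,\ f)}{\sqrt2}.$$

The vector $f$ has norm one and mean zero, so $\|v_0\|=1$ and $G_0v_0=0$. We have $\Pi r_1=\sqrt{d-1}\,r_1\xi$. The vector $\Pi(r_1\xi)$ is a combination of products of three distinct $r_j$, and is therefore orthogonal to $f$. It follows that

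$$f^*\Pi f=-\frac{\mathrm i}2\sqrt{d-1},\qquad |v_0^*\Sigma_0v_0|=|\operatorname{Im}f^*\Pi f|=\frac{\sqrt{d-1}}2.$$

For general $s$, let $\mathsf J_s$ be the $s\times s$ matrix of ones. Then

$$G=G_0\otimes\mathsf J_s,\qquad \Sigma(G)=\Sigma_0\otimes\mathsf J_s+I\otimes\Sigma(\mathsf J_s).$$

The vector $v=v_0\otimes\mathbf 1/\sqrt s$ satisfies $Gv=0$ and has $\sigma=s\sqrt{d-1}/2$. Moreover, $\|\Sigma(G)v\|\le s(\sqrt d+1)\le4\sigma$ for $d\ge3$, and $\|G\|\le2s$.

Choose $s=\lceil L/8\rceil$ and $d=\lfloor(\omega-1)/s\rfloor-1$. The hypotheses give $s+3/2\le L$ and $4s+1\le\omega$, so $d\ge3$. The model of Lemma 3 has depth at most $s(d+1)+1\le\omega$ and Hessian norm at most $L$. Since $s(d+2)\ge\omega$ and $d-1\ge2(d+2)/5$,

$$\sigma^2\ge s\omega/10\ge\omega L/80.$$

Theorem 4 follows because $512\cdot80\le C_0$.

For Corollary 1, take $\mu=\Gamma/(2C_0k)\le1/600$. Then $\rho^l\ge1/2$ for $l\le k$. Combine this with $\Phi(\theta^0)-\Phi^*\ge\mu D_0^2/2$ and $\|\nabla\Phi\|^2\ge2\mu(\Phi-\Phi^*)$. ∎

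### S6. Proof of Theorem 5

Use Example II with $r=\omega-1\ge4$. For each position $i$, a column occurs in $r^{(r-i)(r-1)}$ observations, which contribute $1/r$ to its squared norm. Thus the columns are unit vectors. If the words $x$ and $y$ first differ at position $i$, they share $r^{(r-i)(r-2)}$ observations, and

$$G_{xy}=r^{-1-(r-i)}\phi^{\,y_i-x_i}.$$

Let $\mathsf P$ and $\mathsf P_0$ be the orthogonal projections of $\mathbb C^r$ onto $(\phi^{-l})_l$ and $\mathbf 1$, respectively. Then

$$G=I+\sum_{i=1}^rI^{\otimes(i-1)}\otimes(\mathsf P-I/r)\otimes\mathsf P_0^{\otimes(r-i)}.$$

Since $\mathsf P\mathsf P_0=0$, the projections $I^{\otimes(i-1)}\otimes\mathsf P\otimes\mathsf P_0^{\otimes(r-i)}$ are mutually orthogonal. Hence $G\preceq2I$.

Let $v$ be the constant unit vector. Every row of the design matrix sums to zero, so $Gv=0$. Further,

$$(\Sigma(G)\mathbf 1)_x=\frac1r\sum_{i=1}^r\psi(x_i),$$

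where

$$\psi(l)=\sum_{l'<l}\phi^{l'-l}-\sum_{l'>l}\phi^{l'-l}=\frac{\phi+1}{\phi-1}-\frac{2\phi^{-l}}{\phi-1}.$$

For a uniformly random letter, $\psi$ has mean $-\mathrm i\cot(\pi/r)$ and variance $1/\sin^2(\pi/r)$. The letters of a uniformly random word are independent. Therefore

$$\sigma=\cot(\pi/r)\ge\frac r4\ge\frac\omega5,\qquad \|\Sigma(G)v\|^2=\sigma^2+\frac1{r\sin^2(\pi/r)}\le\frac32\sigma^2.$$

Lemma 3 gives a model of depth at most $\omega$, with Hessian eigenvalues in $[\mu,5/2]$, that has the required rate for one order.

To cover every order, take one copy of this model for each permutation $\pi$ of its blocks. The copies have separate parameters and observations. Assign the $i$th block of copy $\pi$ to block $\pi(i)$ of the combined model. The depth and the eigenvalue bounds are unchanged, and the diagonal blocks of the Hessian remain identities. For the order $\pi$, start at the slow point in copy $\pi$ and at zero in all other copies. ∎

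### S7. Proof of Theorem 6

Let $A$ be the real Hessian constructed in Section S6 for $\mu=1/600$, step size $\alpha/2$, and $M$ inner iterations. Take its depth large enough that $1-\rho\le\varepsilon$. Use this $A$ and its parameter blocks in Example III, and let $\mathcal I_b$ consist of the outputs indexed by a parameter of block $b$. Assumption 1 holds, and the depth is at most two.

Fix a smooth nonincreasing function $\chi_0$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For small $\delta>0$, put $\chi(x)=\chi_0(\delta\log x)$ and $\chi(0)=1$. Then $|x\chi'(x)|+|x^2\chi''(x)|=O(\delta)$, and

$$\chi(\vartheta_i^2+\vartheta_j^2)=\min\{\chi(\vartheta_i^2),\chi(\vartheta_j^2)\}+O(\delta).$$

Differentiating the loss gives

$$2\nabla^2\Phi(\theta)=A\circ\Xi(\theta)+O(\delta)$$

uniformly in $\theta$, with an implied constant depending only on $A$ and $\chi_0$. Here $\circ$ is the entrywise product, $\Xi_{ii}=1$, and $\Xi_{ij}=\min\{\chi(\vartheta_i^2),\chi(\vartheta_j^2)\}$ for $i\ne j$.

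The kernel $\min\{x,y\}$ is positive semidefinite on $[0,1]$, and raising the diagonal to one preserves this property. By the Schur product theorem, the eigenvalues of $A\circ\Xi$ lie in $[1/600,5/2]$. Its diagonal blocks are identities. For sufficiently small $\delta$, Assumption 2 therefore holds with $L=3$, and $\Phi$ is $(1/2000)$-strongly convex.

On the unit ball, $\Phi(\theta)=\Phi(0)+\theta^TA\theta/4$, so zero is the minimizer. For a given order, scale its slow starting point until the corresponding sublevel set of $\Phi$ lies inside that ball. All inner and outer iterates stay in this sublevel set. They coincide with the iterates for $\theta^TA\theta/2$ with step size $\alpha/2$, so (6) holds with $\rho\ge1-\varepsilon$. ∎
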